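# Small Constant Step-Size SGD for Generic Low-Rank Matrix Factorization: Sharp Rates Without a Zero-Loss Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study column-sampled stochastic gradient descent (SGD) with a constant step-size $\alpha$ for unconstrained rank-$r$ matrix factorization. Slavin analyzed this algorithm close to a zero-loss solution, neglecting $O(\alpha^2)$ terms. For general data he proposed the heuristic that the excess loss settles at order $\alpha$. We analyze the exact iteration in the general case.

Our result holds for almost every data matrix, almost every initial point, and all sufficiently small $\alpha$. It holds with high probability over a finite horizon, which may be exponentially long in $\alpha^{-1/50}$. Up to a logarithmic factor, the excess loss falls at a linear rate to order $\alpha$, then decays like $k^{-1/2}$, and finally levels off at order $\alpha^2$. After the initial transient, its time averages obey matching upper and lower bounds with no logarithm. We find the leading constant of the final level, and show that the factor $W$ reaches the stability threshold $W^TW\approx(2/\alpha)I$ and remains there.

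# Chapter 1: Introduction

## 1.1 Our Problem

Given $V\in\mathbb R^{m\times n}$ and $1\le r<\min(m,n)$, we minimize
$$F(W,H)=\tfrac12\|V-WH\|_F^2,\qquad W\in\mathbb R^{m\times r},\ H\in\mathbb R^{r\times n}.$$
Each iteration samples one column of $V$ and takes a gradient step of size $\alpha$ on the loss of that column. This is Algorithm 2 in the thesis of Slavin [1]. We ask how the excess loss $\Delta=F-\min F$ behaves when $V$ has no exact rank-$r$ factorization.

## 1.2 Motivation

Theorems 6 and 7 of [1] give local linear convergence of full gradient descent, with and without a zero-loss solution. Theorem 8 of [1] gives one-step expectation identities for SGD in the zero-loss case. All three discard terms of order $\alpha^2$. For SGD on general data, [1, §4.2.2] offers only a heuristic, adapted from Pflug [2], which predicts a limiting excess loss of order $\alpha$.

The discarded terms determine the long-run behaviour. They make $W$ grow and $H$ shrink, which reduces the noise in the product $WH$. The growth continues until the update of $H$ is about to become unstable. For generic data, almost every starting point and small $\alpha$, Theorem 2 gives the following picture, within the horizon stated there.

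| Iteration $k$ | Size of $W_k^TW_k$ | Mean excess loss over $[k,2k)$ |
|---|---|---|
| $\alpha^{-3/2}\le k\le\alpha^{-2}$ | $\Theta(1)$ | $\Theta(\alpha)$ |
| $\alpha^{-2}\le k\le C\alpha^{-4}$ | $\Theta(\alpha\sqrt k)$ | $\Theta(k^{-1/2})$ |
| $k\ge C\alpha^{-4}$ | $(2+o(1))/\alpha$ | $(\nu/4+o(1))\,\alpha^2$ |

Here $\nu>0$ is the explicit function of $V$ and $r$ defined in (3.3).

## 1.3 Related Work

The deterministic theorems of [1] have since been extended considerably. Bah et al. [3] showed that gradient flow reaches a global minimizer from almost every point. Ye and Du [4] proved a polynomial rate for gradient descent from small random initialization when $V$ has rank $r$. Ward and Kolda [5] treated alternating updates from an unbalanced start. These works have no gradient noise. The stochastic results of De Sa et al. [6] and Jin et al. [7] concern modified algorithms.

For general objectives with a manifold of minimizers, Fehrman et al. [8] proved local rates with decreasing step-sizes. Li, Wang and Arora [9] derived the limiting motion of constant step-size SGD along the manifold over $O(\alpha^{-2})$ iterations. That time scale corresponds to the first row of our table.

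The mechanisms we use have been observed before. Gradient flow conserves $W^TW-HH^T$ [10], and Ziyin et al. [11] showed that gradient noise makes such quantities drift. Arora, Li and Lyu [12] showed that norm growth turns a fixed step-size into a decaying one for scale-invariant parameters. Closest to our setting, Pashakhanloo and Zavatone-Veth [13] derived an effective flow for slow, noise-driven scale growth in undercomplete linear autoencoders.

Damian, Nichani and Lee [14] explained how oscillations hold gradient descent at the "edge of stability" $2/\alpha$. Liao et al. [15] extended that account to SGD, and Berthier [16] gave a perturbative treatment with several critical eigenvalues. Our energy function is motivated by this self-stabilization mechanism. Our last step is a finite-time fluctuation–dissipation argument in the spirit of Yaida [17].

To our knowledge, no earlier work proves the $k^{-1/2}$ rate, the $\alpha^2$ level, or long-time stability at the threshold for this algorithm. We prove them at every rank, with no assumption on the SGD trajectory.

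## 1.4 Organization of this Paper

Chapter 2 collects the geometric and probabilistic tools. Chapter 3 states the algorithm and our assumptions. Chapter 4 treats the zero-loss case briefly and then proves the main result. Chapter 5 lists open questions.

# Chapter 2: Background

## 2.1 Matrix Factorization Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The notation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means that both $x\lesssim y$ and $y\lesssim x$. For symmetric matrices these refer to the semidefinite order.

Throughout, the singular values of $V$ satisfy $\sigma_r>\sigma_{r+1}$. Write $V=B+A$, where $B$ is the unique best rank-$r$ approximation, so that $B^TA=0$ and $AB^T=0$. Let $\Pi$ be the orthogonal projector onto the column space of $B$. Define
$$E=V-WH,\qquad G=W^TW,\qquad D=G-HH^T.$$
The columns of $A,B,E,H$ are $a_j,b_j,e_j,h_j$, and $g_j=W^Te_j$. We will use the nondegeneracy condition

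**(N)** the vectors $b_j$ with $a_j\neq0$ span the column space of $B$.

**Lemma 1.** *There is $\Delta_*\in(0,1]$, depending only on $V$ and $r$, such that the following hold whenever $\Delta\le\Delta_*$.*

*(a) $\|WH-B\|^2\asymp\Delta$.*

*(b) $HH^T\asymp G^{-1}$. Under (N), also $\sum_j\|a_j\|^2h_jh_j^T\asymp G^{-1}$.*

*(c) If $d>0$ and $S:=D+dI\succeq I$, then $G\asymp S$.*

*(d) Suppose in addition that $(s/\beta)I\preceq S\preceq\beta sI$. Put $\hat W=\Pi W$ and $\hat H=\hat W^\dagger B$. Then*
$$\|W-\hat W\|^2\lesssim s\Delta,\qquad \|H-\hat H\|^2\lesssim\Delta/s,\qquad\|\hat W^\dagger\|^2\lesssim 1/s,\tag{2.1}$$
$$\langle E,(W-\hat W)H+W(H-\hat H)\rangle=-2\Delta+O(\Delta^{3/2}),\tag{2.2}$$
$$s\|EH^T\|^2+s^{-1}\|W^TE\|^2\asymp\Delta.\tag{2.3}$$

*The constants in (a) and (b) depend only on $V$ and $r$. Those in (c) depend also on $d$, and those in (d) also on $d$ and $\beta$.*

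*Proof.* Let $R=WH-B$, so that $\Delta=\frac12\|R\|^2-\langle A,R\rangle$. By compactness and the uniqueness of $B$, we can make $\|R\|$ as small as we wish by decreasing $\Delta_*$.

(a) Partition $R$ in the singular bases of $V$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Since $WH$ has rank at most $r$, we have $R_{22}=R_{21}(\Sigma+R_{11})^{-1}R_{12}$. Bounding the nuclear norm of this product gives
$$|\langle A,R\rangle|\le\frac{\sigma_{r+1}}{\sigma_r-\|R\|}\cdot\frac{\|R\|^2}2.$$
The first factor is bounded away from $1$, which proves (a).

(b) The eigenvalues of $G^{1/2}HH^TG^{1/2}$ are the $r$ largest eigenvalues of $(B+R)(B+R)^T$. They are therefore bounded above and away from zero. For the second claim, multiply $H$ and $B+R$ on the right by $\operatorname{diag}(\|a_j\|)$. By (N), this leaves $B$ with rank $r$.

(c) We have $G\succeq HH^T-dI\succeq cG^{-1}-dI$, so $G\gtrsim I$ and $HH^T\lesssim I$. Hence $S\preceq G+dI\lesssim G$ and $G\preceq S+HH^T\lesssim S$.

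(d) By (b) and (c), the singular values of $W$ are of order $s^{1/2}$, and those of $H$ are of order $s^{-1/2}$. The bounds (2.1) follow from
$$W-\hat W=(I-\Pi)RH^\dagger,\qquad \hat W^\dagger=H(B+\Pi R)^\dagger,\qquad H-\hat H=\hat W^\dagger R.$$
Let $P=(W-\hat W)(H-\hat H)=(I-\Pi)R(B+\Pi R)^\dagger R$. Then $\|P\|\le2\|R\|^2/\sigma_r$.

Since $\hat W\hat H=B$, the second argument of the inner product in (2.2) equals $R+P$. Since $A^T\hat W=0$ and $A\hat H^T=0$, we have $\langle A,P\rangle=\langle A,R\rangle$. The left side of (2.2) is thus
$$\langle A-R,R+P\rangle=-2\Delta-\langle R,P\rangle.$$
This proves (2.2), with an error that is at most $\Delta$ when $\Delta_*$ is small.

Cauchy–Schwarz, (2.1) and (2.2) give the lower bound in (2.3). The upper bound follows from $EH^T=A(H-\hat H)^T-RH^T$ and $W^TE=(W-\hat W)^TA-W^TR$. ∎

## 2.2 Gradient Flow and Concentration

We use two results of Bah et al. [3, Theorems 5 and 39], specialized to two layers and identity input. The gradient flow of $F$ is bounded and converges to a critical point from every initial point. For Lebesgue-almost every initial point, the limit is a global minimizer.

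We also use Azuma's inequality in the following maximal form, which follows from Hoeffding's lemma and Ville's inequality. Let $\xi_k$ be martingale differences with $|\xi_k|\le\rho_k$, where $\rho_k$ is predictable. For fixed $p$ and $\lambda,x>0$, with probability at least $1-e^{-x}$,
$$\sum_{k=p}^{q-1}\xi_k\le\frac\lambda2\sum_{k=p}^{q-1}\rho_k^2+\frac x\lambda\qquad\text{for all }q>p.\tag{2.4}$$

# Chapter 3: Problem Formulation

## 3.1 Defining the Algorithm

At iteration $k$, draw $j=j_k$ uniformly from $\{1,\dots,n\}$, independently of the past. Update simultaneously
$$W^+=W+\alpha e_jh_j^T,\qquad h_j^+=h_j+\alpha g_j,\tag{3.1}$$
and leave the other columns of $H$ unchanged. A subscript $k$ on a matrix or on $\Delta$ denotes its value at iteration $k$. Expanding (3.1) gives the exact identity
$$D^+-D=\alpha^2\big(\|e_j\|^2h_jh_j^T-g_jg_j^T\big).\tag{3.2}$$
Our rates are expressed through
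$$s_k=\min\Big\{\sqrt{1+\alpha^2k},\ \frac1\alpha\Big\},\qquad \eta_k=\frac{\alpha}{s_k},\qquad \nu=\sum_{j=1}^n\|a_j\|^2\|b_j\|^2.\tag{3.3}$$
Note that $\eta_k\asymp\max\{\min\{\alpha,k^{-1/2}\},\alpha^2\}$.

## 3.2 Assumptions on the Data and the Initial Point

The gap condition and (N) hold for almost every $V$. Indeed, (N) holds whenever $A$ has no zero column.

We call $(W_0,H_0)$ *admissible* if the gradient flow from it converges to a global minimizer. By §2.2, almost every point is admissible. So is every point with sufficiently small $\Delta$, since a polynomial has finitely many critical values.

We fix an admissible point and put $d=\|D_0\|_2+3$ and $S=D+dI$. From now on, constants may depend on $V$, $r$ and this point, and $\alpha$ is sufficiently small in terms of them.

## 3.3 A Preliminary Step: Approaching the Minimizers

**Lemma 2.** *There is a deterministic $k_*=O(1/\alpha)$ such that, with probability at least $1-e^{-c/\alpha}$, the iterates up to time $k_*$ are bounded by a constant and*
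$$\Delta_{k_*}\le\Delta_*/5,\qquad 2I\preceq S_{k_*}\preceq(2d-2)I.$$

*Proof.* The mean of the update (3.1) is $-(\alpha/n)\nabla F$. Let $z(t)$ be the flow of $-\nabla F/n$, along which $D$ is constant. Choose $t_*>0$ with $\Delta(z(t_*))\le\Delta_*/10$, and let $k_*=\lceil t_*/\alpha\rceil$.

Stop SGD when it leaves a ball containing the unit neighbourhood of this trajectory. Its accumulated noise is a martingale with increments $O(\alpha)$. By (2.4), the noise stays below any fixed $\rho>0$ up to time $k_*$, except with probability $Ce^{-c\rho^2/\alpha}$. Gronwall's inequality then gives $\|(W_k,H_k)-z(\alpha k)\|\le C(\rho+\alpha)$ for $k\le k_*$. Taking $\rho$ small proves the lemma. ∎

# Chapter 4: Analytic Results

## 4.1 SGD When a Zero-Loss Solution Exists

We first supply the convergence statement suggested by [1, Theorem 8]. The argument is standard, and we include it for comparison with the main result.

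**Theorem 1.** *Let $V$ have rank $r$, and let the initial point be admissible. For sufficiently small $\alpha$, with probability at least $1-e^{-c/\alpha}$, we have $\Delta_k\le Ce^{-c\alpha k}$ for all $k\ge0$.*

*Proof.* Start at $k_*$, and stop when either $\Delta\le\Delta_*$ or $I\preceq S\preceq2dI$ fails. Before that time, $\|E\|^2=2\Delta$, and (2.3) with $s=1$ gives $\Delta_{k+1}=(1-\alpha\chi_k)\Delta_k$. Here $|\chi_k|\le C$, and the conditional mean of $\chi_k$ is at least $c$.

Apply (2.4) with $\lambda$ a small constant and $x=\lambda/\alpha$. This gives $\Delta_k\le3\Delta_{k_*}e^{-c\alpha(k-k_*)/2}$ up to and including the stopping time. By (3.2), $D$ moves in total by $O(\alpha^2\sum_k\Delta_k)=O(\alpha)$. Hence the stopping time is infinite. ∎

## 4.2 SGD When No Zero-Loss Solution Exists

Write $\bar\Delta_k=\frac1k\sum_{t=k}^{2k-1}\Delta_t$. Our main result is the following.

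**Theorem 2.** *Suppose that $\sigma_r>\sigma_{r+1}$, that (N) holds, and that $(W_0,H_0)$ is admissible. There are $\alpha_0,c,C>0$, depending only on $V,r,W_0,H_0$, with the following property. Let $0<\alpha\le\alpha_0$, let $T\ge1$ be an integer, and let $\delta\in(0,1)$, with*
$$\ell:=\log\frac{T}{\alpha\delta}\le\alpha^{-1/50}.$$
*Then, with probability at least $1-\delta$, the iteration (3.1) satisfies all of the following.*

*(a) For every $k\le T$,*
$$\Delta_k\le Ce^{-c\alpha k}+C\ell\,\eta_k.$$

*(b) For every $k$ with $\alpha^{-3/2}\le k\le T/2$,*
$$c\,\eta_k\le\bar\Delta_k\le C\eta_k,\qquad cs_kI\preceq W_k^TW_k\preceq Cs_kI.$$

*(c) For every $k$ with $C\alpha^{-4}\le k\le T/2$,*
$$\|\alpha W_k^TW_k-2I\|_2\le C\alpha^{1/20},\qquad\Big|\bar\Delta_k-\frac{\nu\alpha^2}4\Big|\le C\alpha^{2+1/20}.$$

*Proof.* Fix $\Lambda$ with $\log(1/\alpha)\le\Lambda\le\alpha^{-1/40}$. We prove the conclusions, with $\Lambda$ in place of $\ell$, outside an event of probability $CT^2e^{-c\Lambda}$. No constant will depend on $\Lambda$ or $T$. Taking $\Lambda$ to be a large constant multiple of $\ell$ then gives the theorem. Note that $\Lambda$ is large when $\alpha$ is small.

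Set $\kappa=\alpha^2\sqrt\Lambda$ and $\omega=\alpha^{1/20}$. Call a time $k\ge k_*$ *regular* if

- **(R1)** $\Delta_k\le\Delta_*$;
- **(R2)** $\max\{1,s_k/\beta\}I\preceq S_k\preceq\beta s_kI$;
- **(R3)** $\alpha D_k\preceq(2+\kappa)I$.

Implied constants may depend on $\beta$. We choose $\beta\ge2d$ in Step 3, using only constants that do not.

We condition on the history up to $k_*$, on the event of Lemma 2, so that $k_*$ is regular. Let $\tau$ be the first later time that is not regular. All martingales below are stopped at $\tau$. Steps 1–5 show that $\tau>T$ and prove (a). Step 6 proves (b) and (c).

We drop time subscripts in one-step calculations, and write $e,h,g,a$ for the columns with the sampled index. At a regular time, Lemma 1 gives
$$\|E\|\lesssim1,\quad\|H\|^2\lesssim1/s,\quad\|g\|^2\lesssim s\Delta,\quad\|e-a\|\lesssim\sqrt\Delta,\quad\alpha^2\le\eta\le\alpha.$$
Also, $\hat W$ changes by $\alpha\Pi eh^T$, where $\|\Pi e\|\lesssim\sqrt\Delta$. If $U$ is an orthonormal basis for the column space of $B$, then $\hat H=(U^TW)^{-1}U^TB$. So (2.1) gives
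$$\|\hat H^+-\hat H\|\lesssim\eta\sqrt{\Delta/s}.\tag{4.1}$$

### Step 1: An energy inequality

Let $(\cdot)_+$ denote the positive part of a symmetric matrix. Define
$$Q=\alpha\sum_j\|a_j\|^2\|h_j\|^2,\qquad Z=(\alpha D-(2-\kappa)I)_+,\qquad\Theta=2I-\alpha D+Z,$$
$$\Psi=\Delta+\frac Q2+\frac{\|Z\|^2}{4\alpha^2}.$$
At a regular time, $Q\asymp\eta$ and $\|Z\|_2\le2\kappa$, so
$$\Delta\le\Psi\le\Delta+C\eta\Lambda.\tag{4.2}$$
The matrix $\Theta$ is obtained by applying $x\mapsto\max\{2-x,\kappa\}$ to $\alpha D$. We claim that
$$\max\{\kappa,\ \eta\sqrt\Lambda/\beta,\ s^{-2}\}\,I\preceq\Theta\preceq3I.\tag{4.3}$$
The upper bound holds because $D\succeq-dI$. For the lower bound, if $\alpha\beta s\le1$, then $\Theta\succeq I$. Otherwise $\eta\le\beta\alpha^2$ and $s^{-2}\le\beta^2\alpha^2$, so the maximum equals $\kappa$.

With $\mathbf 1_j$ the $j$th coordinate vector,
$$W^+H^+-WH=\alpha eh^TH+\alpha Wg\mathbf 1_j^T+\alpha^2(h^Tg)e\mathbf 1_j^T.$$
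Expanding the loss, and using $G=D+HH^T$, we obtain
$$\Delta^+-\Delta=-\alpha e^TEH^Th-\alpha\|g\|^2+\frac{\alpha^2}2g^TDg-\alpha^2\|e\|^2h^Tg+O(\alpha\eta\|g\|^2+\eta^2).$$
The term $Q/2$ cancels the leading part of the fourth term, since
$$\tfrac12(Q^+-Q)=\alpha^2\|a\|^2h^Tg+O(\alpha^3\|g\|^2).$$
What remains of the fourth term is at most
$$C\alpha^{3/2}\sqrt{\eta\Delta}\,\|g\|\le\frac{\alpha\kappa}{16}\|g\|^2+\frac{C'\eta\Delta}{\sqrt\Lambda}.$$

For symmetric $X$ and $Y$, we have $\|(X+Y)_+\|\le\|X_++Y\|$. This is because $\|X_+\|$ is the distance from $X$ to the negative semidefinite cone. Hence (3.2) yields
$$\frac{\|Z^+\|^2-\|Z\|^2}{4\alpha^2}\le-\frac\alpha2g^TZg+C\big(\eta\|Z\|+\eta^2+\alpha^3\|g\|^2\big).$$

When we add these estimates, the main quadratic terms in $g$ combine to $-\frac\alpha2g^T\Theta g$. By (4.3), the errors $C\alpha\eta\|g\|^2$ are at most $\frac\alpha{16}g^T\Theta g$. Using (4.3) again, we find
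$$\Psi^+-\Psi\le-\chi-\frac\alpha4g^T\Theta g+C\eta(\eta+\|Z\|),$$
where
$$\chi=\alpha e^TEH^Th+\frac{\alpha\|g\|^2}{8s^2}-\frac{C'\eta\Delta}{\sqrt\Lambda}.$$
By (2.3), $|\chi|\lesssim\eta\sqrt\Delta$, and the conditional mean of $\chi$ is at least $2c_1\eta\Delta$ for a constant $c_1>0$.

Call $[p,q)$ a *window* if $k_*\le p<q\le\min\{T,\,2p+\alpha^{-2}\}$. On a window, $\eta_q\le\eta_k\le\sqrt2\,\eta_q$. Apply (2.4) to the centred version of $-\chi$, with $\lambda=c/\eta_q$ for a small $c$ and with $x=\Lambda$. Outside an event of probability $T^2e^{-\Lambda}$, every window with $q\le\tau$ satisfies
$$\Psi_q+\sum_{k=p}^{q-1}\Big(c_1\eta_q\Delta_k+\frac\alpha4(g^T\Theta g)_k\Big)\le\Psi_p+C\eta_q\Lambda+C\eta_q\sum_{k=p}^{q-1}(\eta_q+\|Z_k\|).\tag{4.4}$$
We assume this from now on.

### Step 2: The loss bound and (R1)

Let $L_q=\lceil3/(c_1\eta_q)\rceil$, so that $L_q\lesssim(\alpha^{-2}+q)^{1/2}$. On a window of length at most $L_q$, the right side of (4.4) is at most $\Psi_p+C\eta_q\Lambda$. Applying this to the subwindow $[k,q)$ and using (4.2) gives $\Delta_k\ge\Psi_q-C\eta_q\Lambda$. Substituting back into (4.4), we obtain
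$$\Psi_q\le\tfrac14\Psi_{q-L_q}+C\eta_q\Lambda\qquad\text{if }q-L_q\ge k_*.$$
In the remaining case, $q\le\alpha^{-2}$ and $\Psi_q\le\Delta_{k_*}+C\eta_q\Lambda$.

Choose $c_2>0$ so that $e^{c_2\alpha L_q}\le4$ for all $q\le\alpha^{-2}$. Induction gives, for a sufficiently large constant $K$,
$$\Psi_q\le4\Delta_{k_*}e^{-c_2\alpha(q-k_*)}+K\eta_q\Lambda,\qquad k_*\le q\le\min\{\tau,T\}.\tag{4.5}$$
The induction uses $\eta_{q-L_q}\le\sqrt2\,\eta_q$. For $q>\alpha^{-2}$, it also uses that the exponential term at time $q-L_q$ is already below $\alpha^2$.

The right side of (4.5) is below $\Delta_*$, so (R1) does not fail at any $\tau\le T$. Moreover,
$$\Psi_k\lesssim\eta_k\Lambda\qquad\text{for }\tfrac12\alpha^{-3/2}\le k\le\min\{\tau,T\}.\tag{4.6}$$

### Step 3: Growth of the imbalance and (R2)

Let $p_0=\lfloor\alpha^{-3/2}\rfloor$. For $k_*\le q\le\min\{p_0,\tau\}$, (3.2) gives $\|S_q-S_{k_*}\|\lesssim\alpha^{1/2}$. Hence $\frac32I\preceq S_q\preceq2dI$.

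Let $w=\lceil\alpha^{-1/5}\rceil$. By a Chernoff bound, outside an event of probability $Te^{-\Lambda}$, every index is sampled at least $w/(2n)$ times in every run of $w$ iterations between $k_*$ and $T$. We assume this as well.

Take $p_0<q\le\min\{\tau,T\}$, and put $p=q-w$ and $s=s_q$. On $[p,q)$, (4.6) gives $\|g\|^2\lesssim\alpha\Lambda$. It follows that
$$\|S_k-S_q\|\lesssim w\alpha^2,\qquad\|\Theta_k-\Theta_q\|\lesssim w\alpha^3,\qquad\|H_k-H_p\|\lesssim w\alpha^{3/2}\sqrt\Lambda=o(s^{-1/2}).$$
In particular, $\frac12S_q\preceq S_p\preceq2S_q$. Here and below, $o(\cdot)$ is uniform as $\alpha\to0$.

Let $v$ be a unit eigenvector of $S_q$ with eigenvalue $\lambda$, so that $\lambda\asymp s$. We estimate the two terms of (3.2) in the direction $v$.

In the first term, replace $\|e\|$ by $\|a\|$, and replace $h$ by the corresponding column of $H_p$. The total error is $o(w/\lambda)$. The sampling frequencies and Lemma 1(b),(c) then give
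$$\frac{2c_0w}\lambda\le\sum_{k=p}^{q-1}\big(\|e\|^2(v^Th)^2\big)_k\le\frac{C_0w}\lambda,\tag{4.7}$$
where $c_0,C_0>0$ do not depend on $\beta$.

For the second term, suppose that $\alpha\lambda\le2-\omega$. Then $v$ is an eigenvector of $\Theta_q$ with eigenvalue at least $\omega$. At each time $k\in[p,q)$,
$$\omega^2(v^Tg)^2\le\|\Theta_qg\|^2\le6g^T\Theta_kg+Cw^2\alpha^7\Lambda.$$
By (4.4) and (4.6), $\sum_k(g^T\Theta g)_k\lesssim\Lambda/s$. Therefore
$$\sum_{k=p}^{q-1}(v^Tg)_k^2\lesssim\frac{\Lambda}{\omega^2s}=o(w/\lambda).$$

We have shown that $v^T(S_q-S_p)v\le C_0\alpha^2w/\lambda$ in all cases, and that $v^T(S_q-S_p)v\ge c_0\alpha^2w/\lambda$ when $\alpha\lambda\le2-\omega$. Taking $v$ to be an extreme eigenvector gives
$$\lambda_{\max}(S_q)^2\le\lambda_{\max}(S_p)^2+2C_0\alpha^2w,$$
$$\lambda_{\min}(S_q)^2\ge\min\{\lambda_{\min}(S_p)^2+c_0\alpha^2w,\ (2-\omega)^2/\alpha^2\}.$$
Iterating back to a time in $(p_0-w,p_0]$, we conclude that
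$$\lambda_{\max}(S_q)^2\le4d^2+2C_0\alpha^2q,\qquad\lambda_{\min}(S_q)^2\ge\min\{2+c_0\alpha^2q,\ (2-\omega)^2/\alpha^2\}.\tag{4.8}$$
Also $\lambda_{\max}(S_q)\le3/\alpha$, by (R3) at time $q-1$ and (3.2).

We now fix $\beta=\max\{2d,\sqrt{2C_0},c_0^{-1/2}\}$, which is at least $6$. With this choice, (R2) does not fail at any $\tau\le T$.

### Step 4: Noise excites every supercritical direction

Identity (3.2) can push an eigenvalue of $\alpha D$ down only when $g$ is large. We must therefore rule out that $g$ stays small while an eigenvalue exceeds $2$.

Let $\varepsilon=\alpha^2$ and $N=\lceil1/\varepsilon\rceil$. A *block* is an interval $[p,p+N]$ with $p\ge k_*$ a multiple of $N$. Given constants $K_1,K_2$, call a block *stalled* if

1. $\lambda_{\max}(\alpha D_p)\ge2+\kappa/2$;
2. every time $k$ in the block satisfies $k<\tau$ and $\Delta_k\le K_1\varepsilon\Lambda$;
3. $\sum_{k=p}^{p+N-1}\alpha\|g\|_k^2\le K_2$.

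**Claim.** *Given the history up to time $p$, the block is stalled with probability at most $e^{-c\sqrt\Lambda}$, where $c>0$ may depend on $K_1,K_2$.*

To prove this, assume that condition 1 holds and that $p<\tau$. Follow the iteration until condition 2, or the bound on the partial sum in condition 3, first fails. A stalled block is followed to its end. During this time $s_k\asymp1/\alpha$.

Rescale by
$$X=\sqrt\alpha\,W,\qquad Y=H/\sqrt\alpha,\qquad\gamma_i=X^Te_i=\sqrt\alpha\,g_i.$$
Then $X$ and $Y$ are bounded, and $X^TX=\alpha D+O(\varepsilon)$. The update becomes $X^+=X+\varepsilon e_jy_j^T$ and $y_j^+=y_j+\gamma_j$. Direct expansion gives
$$\gamma_i^+=\gamma_i-\mathbb 1_{\{j=i\}}\,\alpha D\gamma_i+\varepsilon y_j\,e_j^Te_i+O(\varepsilon\|\gamma_j\|+\varepsilon^2).\tag{4.9}$$
By (3.2) and condition 3, $\|\alpha D_k-\alpha D_p\|\lesssim\varepsilon$. By (2.1) and (4.1), $\|Y_k-Y_p\|\lesssim\sqrt{\varepsilon\Lambda}$.

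Let $v$ be a top unit eigenvector of $\alpha D_p$. Its eigenvalue is $2+\mu$, with $\kappa/2\le\mu\le\kappa$. By Lemma 1(b), we can fix at time $p$ an index $i$ with $\|a_i\|\,|v^Ty_i|\ge c$. Define the time-varying numbers
$$f_l=(v^Ty_l)\,e_l^Te_i,\qquad l=1,\dots,n.$$
Throughout the block, $|f_i|\ge c$, while $\sum_lf_l=v^TYE^Te_i=O(\sqrt\Delta)$ by (2.3). Put $\varphi_l=f_l$ for $l\ne i$, and $\varphi_i=-\sum_{l\ne i}f_l$. Then
$$\sum_l\varphi_l=0,\qquad c\le\Phi:=\frac1n\sum_l\varphi_l^2\le C_\Phi.$$

The quantity $v^T\gamma_i$ is multiplied by roughly $-1$ whenever $i$ is sampled. To centre its noise, we use the corrected variable
$$x=v^T\gamma_i-\tfrac\varepsilon2(f_i+\varphi_i).$$
Each $f_l$ changes by $O(\|\gamma_j\|+\varepsilon)$ per step. So, up to an error $O(\varepsilon\|\gamma_j\|+\varepsilon\kappa)$, (4.9) gives $x^+=x+\varepsilon\varphi_j$ when $j\neq i$, and $x^+=-((1+\mu)x+\varepsilon\varphi_i)$ when $j=i$. In both cases,
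$$|x^+|=|x+z_j|+O(\varepsilon\|\gamma_j\|+\varepsilon\kappa),\qquad z_j=\mu x\mathbb 1_{\{j=i\}}+\varepsilon\varphi_j.\tag{4.10}$$

Let $C_3=3nC_\Phi$, $\theta=C_3\varepsilon^2/\kappa$, and $\psi(x)=\log(x^2+\theta)$. Write $\varrho^2=x^2+\theta$ and $\zeta=x^2/\varrho^2$. Then $|z_j|\lesssim\sqrt\kappa\,\varrho$, so
$$|\psi(x+z_j)-\psi(x)|\lesssim\sqrt\kappa.$$
Taylor's theorem, together with $\varepsilon^2/\varrho^2=\kappa(1-\zeta)/C_3$, gives
$$\begin{aligned}\frac1n\sum_j\big[\psi(x+z_j)-\psi(x)\big]&=\frac{2\mu\zeta}n+\frac{\kappa\Phi}{C_3}(1-2\zeta)(1-\zeta)+O(\kappa^{3/2})\\&\ge\kappa\Big(\frac\zeta n+\frac{\Phi}{C_3}(1-3\zeta)\Big)-C\kappa^{3/2}\ \ge\ c\kappa.\end{aligned}$$
Now apply (2.4) to the stopped process, noting that $\kappa N\asymp\sqrt\Lambda$. Except with probability $e^{-c\sqrt\Lambda}$, the increments $\psi(x+z_j)-\psi(x)$ over a stalled block sum to at least $c\sqrt\Lambda$.

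The function $\psi$ is even and $\theta^{-1/2}$-Lipschitz. By condition 3 and Cauchy–Schwarz, the errors in (4.10) change this sum by at most
$$C\sqrt\kappa\Big(\sum_k\|\gamma_{j_k}\|+\kappa N\Big)\lesssim\sqrt{\kappa N}+\sqrt{\kappa\Lambda}\lesssim\Lambda^{1/4}.$$
So $\psi$ increases by at least $c\sqrt\Lambda-C\Lambda^{1/4}$ over the block. On the other hand, condition 2 gives $x_{p+N}^2\lesssim\varepsilon\Lambda$. This bounds the increase by $\log(1+C\Lambda^{3/2})$. The two bounds are incompatible for large $\Lambda$, which proves the Claim.

### Step 5: Stability at the threshold and (R3)

At a regular time with $s_k\ge1/(2\alpha\beta)$, (3.2) shows that $\lambda_{\max}(\alpha D)$ increases by at most $C_1\varepsilon^2$ in one step. Let $J=\lfloor\sqrt\Lambda/(8C_1)\rfloor$.

Suppose that (R3) fails at $\tau\le T$. Then $\lambda_{\max}(\alpha D_{\tau-1})\ge1$, so $s_{\tau-1}\ge1/(\alpha\beta)$ and $\tau\gtrsim\alpha^{-4}$. Consider the last $J$ blocks that end before $\tau$. They lie in $[\tau-(J+1)N,\tau)$, where $s_k\ge1/(2\alpha\beta)$.

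Since $(J+1)NC_1\varepsilon^2\le\kappa/2$, each of these blocks satisfies condition 1. By (4.6), each satisfies condition 2 for a fixed $K_1$. Apply (4.4) to their union, using $\Theta\succeq\kappa I$:
$$\frac\kappa4\sum_k\alpha\|g\|_k^2\lesssim\varepsilon\Lambda+\varepsilon JN\kappa\lesssim\varepsilon\Lambda.$$
Thus $\sum_k\alpha\|g\|_k^2\le K_2J/2$ for a fixed $K_2$. Hence at least half of the $J$ blocks are stalled.

By the Claim and successive conditioning, the probability that this happens for some $J$ consecutive blocks before $T$ is at most
$$T\,2^Je^{-c\sqrt\Lambda J/2}\le Te^{-c'\Lambda}.$$
Outside this event, $\tau>T$. Part (a) now follows from (4.5) and Lemma 2. The bounds on $W_k^TW_k$ in (b) follow from (R2) and Lemma 1(c).

### Step 6: Time averages

Define
$$\mathcal U=\alpha^{-1}\big(\|W-\hat W\|^2+\|H-\hat H\|^2\big).$$
By (2.1), $0\le\mathcal U\lesssim\Delta/\eta$. The matrix $W-\hat W$ changes by exactly $\alpha(I-\Pi)eh^T$. Using (4.1) for the motion of $\hat H$, we get
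$$\mathcal U^+-\mathcal U=2e^T(W-\hat W)h+2g^T(h-\hat h)+\alpha\|(I-\Pi)e\|^2\|h\|^2+\alpha\|g\|^2+O(\Delta/s^2).\tag{4.11}$$
The first two terms together are $O(\sqrt\Delta)$. By (2.2), their conditional mean is $-4\Delta/n+O(\Delta^{3/2})$. The third term is $O(\eta)$ and has conditional mean $Q/n+O(\eta\sqrt\Delta)$. The same is true of $\alpha\|e\|^2\|h\|^2$.

Fix $\alpha^{-3/2}\le k\le T/2$, and let bars denote averages over $[k,2k)$. On this interval, $\Delta_t\lesssim\eta_k\Lambda$, and we have $k\eta_k\gtrsim\alpha^{-1/2}$. Apply (2.4) with both signs to the centred terms, discarding increments at times where (4.6) fails. Outside an event of probability $CTe^{-\Lambda}$, for every such $k$, their averages are
$$O\big(\Lambda\sqrt{\eta_k/k}\big)=O(\alpha^{1/5}\eta_k).$$
The boundary terms $\mathcal U/k=O(\Lambda/k)$ obey the same bound, as do the errors $\Delta^{3/2}$ and $\eta\sqrt\Delta$. Averaging (4.11), and then the trace of (3.2), gives
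$$4\bar\Delta_k=\bar Q+n\alpha\overline{\|g\|^2}+O(\bar\Delta_k/s_k^2+\alpha^{1/5}\eta_k),\tag{4.12}$$
$$n\alpha\overline{\|g\|^2}=\bar Q-\frac{n\operatorname{tr}(D_{2k}-D_k)}{\alpha k}+O(\alpha^{1/5}\eta_k).\tag{4.13}$$

Since $\bar Q\asymp\eta_k$, (4.12) gives the lower bound in (b). For the upper bound, there are two cases.

- If $k\le\alpha^{-3}$, then $Z=0$ on $[k,2k)$. So (4.4) and (4.6) give $\bar\Delta_k\lesssim\Lambda/k+\eta_k\lesssim\eta_k$.
- If $k>\alpha^{-3}$, then $s_k^{-2}\le\alpha$, and the trace term in (4.13) is $O(s_k/(\alpha k))=O(\eta_k)$. So (4.12) and (4.13) give $\bar\Delta_k\lesssim\eta_k$.

Finally, let $k\ge\max\{1,4/c_0\}\,\alpha^{-4}$. By (4.8) and (R3), both $\alpha D_t$ and $\alpha G_t$ equal $2I+O(\omega)$ for $k\le t\le2k$. This is the first statement of (c).

Since $Wh_j=b_j+O(\sqrt\Delta)$, it follows that $\|h_j\|^2=\frac\alpha2(\|b_j\|^2+O(\omega))$. Hence $\bar Q=\frac{\alpha^2}2(\nu+O(\omega))$. The trace term in (4.13) is now $O(\omega/(\alpha^2k))=O(\omega\alpha^2)$. Adding (4.12) and (4.13) gives
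$$4\bar\Delta_k=2\bar Q+O(\omega\alpha^2)=\nu\alpha^2+O(\omega\alpha^2).$$
This proves (c). ∎

### Discussion of Theorem 2

Part (b) confirms the order predicted in [1, §4.2.2] for $\alpha^{-3/2}\le k\lesssim\alpha^{-2}$, and refutes it for longer runs within our horizon. It also shows that the rate $\eta_k$ in part (a) cannot be improved by more than the logarithmic factor. The horizon allows $T$ and $1/\delta$ to be any fixed powers of $1/\alpha$, so all three regimes are covered.

The leading term $\nu\alpha^2/4$ does not depend on the initial point. In (4.12), half of it comes from the sampling noise in $W$. The other half comes from the oscillation of $H$ that holds $W^TW$ at the threshold.

The theorem describes what a fixed step-size achieves. It does not claim an advantage in running time over a tuned schedule. The constants, including $\alpha_0$, depend on the data and on the initial point, and we have not bounded them in terms of the dimensions. The exponents $1/20$ and $1/50$ were not optimized.

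# Chapter 5: Conclusion

We analyzed column-sampled SGD without a zero-loss solution, the case left to a heuristic in [1]. Our assumptions were a spectral gap, condition (N), an admissible initial point, and a small step-size. Over a stretched-exponential horizon, we obtained a linear initial rate, the sharp order of the subsequent time-averaged excess loss, and the leading constant of its final level.

Three questions remain open. We do not know what happens beyond our horizon, where rare sampling sequences may matter. When $A\ne0$ but (N) fails, the noise need not enlarge every direction of $W$, and Step 3 does not apply. Finally, our results do not cover the projected algorithm for nonnegative factorization. Part (c) makes the columns of $W$ nearly orthogonal, so we expect the projection to affect the long-run behaviour when $r\ge2$.
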